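\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}

\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bS}{\boldsymbol{S}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bxbar}{\overline{\boldsymbol{x}}}
\newcommand{\bXbar}{\overline{\boldsymbol{X}}}
\newcommand{\Pe}{P_{\mathrm e}}
\newcommand{\Ilm}{I_{\mathrm{LM}}}
\newcommand{\Clm}{C_{\mathrm{LM}}}
\newcommand{\Cm}{C_{\mathrm{M}}}
\newcommand{\Iu}{I_{\mathrm u}}
\newcommand{\dH}{d_{\mathrm H}}
\newcommand{\kl}{\mathrm{kl}}

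\title{A Universal Approximate Converse for Mismatched \\ Decoding over Binary-Input Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Balakirsky (1995) claimed that the mismatch capacity $\Cm$ of a binary-input discrete memoryless channel equals the LM rate $\Clm$. The claim is false, and its proof was recently shown to fail at steps that appear to be irreparable (Scarlett, 2026). We prove that the LM rate nevertheless controls the mismatch capacity, for all positive decoding metrics, with a constant $K$ that does not depend on the channel, the metric, or the output alphabet. Specifically, (i) if the channel and metric are symmetric, then $\Cm\le K\Clm\log(2/\Clm)$, and the logarithm is not needed when the uncoded error probability is bounded away from zero; and (ii) without symmetry, $\Cm\le K\sqrt{\Clm}\log(2/\Clm)$. The constant is large, so these bounds concern low rates. In that regime, the genie-aided single-letter converse can stay above $0.13$ nats while ours tends to zero. Moreover, (i) implies the McEliece--Rodemich--Rumsey--Welch bound for low-rate binary codes up to a constant factor, and removing its logarithm in general would prove that the Gilbert--Varshamov bound is order-optimal.
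\end{abstract}

\section{Introduction}

In mismatched decoding, the receiver is committed to a given decoding metric, and only the codebook can be optimized \cite{Survey}. The basic achievable rate is the LM rate $\Clm$, obtained from constant-composition random codes \cite{CK81,Hui,CN95}. Balakirsky \cite{Bal95} reported that this rate equals the mismatch capacity $\Cm$ whenever the input is binary. A counter-example was found in \cite{Counter}, and Scarlett \cite{Sca26} has now located the failure in the proof. It lies in an exchange of one selector sequence for another, and the proposition and lemma that rely on this exchange are themselves false.

These works leave open whether Balakirsky's claim is even approximately true. The gap in \cite{Counter} is below one percent. On the other hand, the only general implication from $\Clm$ to $\Cm$ that we know of in the literature is that $\Clm=0$ forces $\Cm=0$ \cite{CN95}. This does not exclude binary-input channels on which random codes achieve an arbitrarily small rate while other codes achieve a fixed positive rate. As we will see, the known single-letter converses do not exclude this either.

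In this paper, we prove converse bounds that depend on the channel and the metric only through the LM rate. For binary inputs, finite outputs, and positive metrics, we show that:
\begin{itemize}
\item[(i)] if the channel and metric are symmetric, then no code improves on the LM rate by more than a factor of $O(\log(2/\Clm))$, nor by more than a factor of $O(1/\alpha)$, where $\alpha$ is the error probability of uncoded transmission (Theorem \ref{thm:sym});
\item[(ii)] in general, $\Cm=O(\sqrt{\Clm}\log(2/\Clm))$ (Theorem \ref{thm:gen});
\item[(iii)] the logarithm in (i) cannot be removed for all symmetric pairs without determining the optimal rate of binary codes with relative distance near $1/2$ up to a constant factor (Section \ref{sec:example}).
\end{itemize}
All implied constants are absolute.

Like Balakirsky, we use a selector sequence to restrict the set of competing codewords, and we then need to exchange the selector for something else. Our selector is different from his. It is chosen so that the restriction preserves positive semidefiniteness, and the exchange then follows from the Csisz\'ar sum identity.

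\subsection{Problem Setup}

{\bf Channel and decoder.} Let $W=\{W_x(y)\}$ be a discrete memoryless channel from $\{0,1\}$ to a finite set $\cY$. Throughout the paper, the metric satisfies $q(x,y)>0$ for all $(x,y)$, which corresponds to the bounded distortion measures of \cite{Bal95}. Given a code $\cC_n\subseteq\{0,1\}^n$, the decoder selects the codeword maximizing $\prod_jq(x_j,y_j)$, and a tie is an error.

A sequence of codes is \emph{reliable} if its maximal error probability tends to zero. We let $\Cm$ be the supremum of all $R$ for which some reliable sequence has $|\cC_n|\ge e^{nR}$. Here $n$ may range over any infinite set of block lengths. This convention can only increase $\Cm$, so our upper bounds also hold under the usual definition.

{\bf The LM rate.} For an input distribution $P$, define
\begin{equation}
\Ilm(P)=\min_{\substack{V:\,PV=PW,\\ \E_{P\times V}[\log q]\,\ge\,\E_{P\times W}[\log q]}}I(P,V), \label{eq:LM}
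\end{equation}
where $PV$ and $PW$ are the output marginals. We write $\Iu$ for the value at the uniform input, and $\Clm=\max_P\Ilm(P)$, so that $\Iu\le\Clm\le\Cm$.

{\bf Margins.} When $x$ is sent and $Y$ is received, we call $Z=\log\frac{q(x,Y)}{q(1-x,Y)}$ the \emph{margin}, and denote its law by $\nu_x$. When $\bx$ is sent, a codeword $\bxbar\ne\bx$ causes an error exactly when
\begin{equation}
\sum_{j:\,\bar x_j\ne x_j}Z_j\le0, \label{eq:error}
\end{equation}
where the $Z_j\sim\nu_{x_j}$ are independent. We use \eqref{eq:error} to define the maximal error probability $\Pe(\nu;\cC)$, and hence \emph{$\nu$-reliability}, for any pair $\nu=(\nu_0,\nu_1)$ of finitely supported laws on $\mathbb R$.

We call $(W,q)$ \emph{symmetric} if $\nu_0=\nu_1$. This holds, for example, if some permutation $\sigma$ of $\cY$ satisfies $W_1(\sigma(y))=W_0(y)$ and $q(1-x,\sigma(y))=q(x,y)$ for all $(x,y)$. For a symmetric pair, the uncoded error probability is
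\begin{equation}
\alpha=\Pp[Z\le0]\ \ge\ \frac12\sum_y\min\{W_0(y),W_1(y)\}. \label{eq:alpha}
\end{equation}
The inequality holds because each $y$ gives a non-positive margin to at least one input.

{\bf Further notation.} Logarithms are natural, $h$ is the binary entropy function, $\dH$ is the Hamming distance, $[t]^+=\max\{t,0\}$, and $v(p)=p(1-p)$. A Hamming ball of radius $rn$ with $r\le1/2$ contains at most $e^{nh(r)}$ points. The binary divergence $\kl(a\|b)$ has second derivative $1/v(a)$ in $a$, so Taylor's theorem gives
\begin{equation}
\kl(a\|b)\ge\frac{(a-b)^2}{2\max\{a,b\}},\qquad \kl(a\|b)\ge\frac{(a-b)^2}{2\max\{1-a,1-b\}}. \label{eq:kl}
\end{equation}
We use two standard facts about positive semidefinite (PSD) matrices \cite{Bhatia}. Entrywise products of PSD matrices are PSD, and $G\succeq G'\succeq0$ implies $G^{1/2}\succeq(G')^{1/2}$.

\subsection{Related Work}

We describe the works closest to our results and methods, and refer to \cite{Survey} for a general account.

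{\bf Achievable rates and Balakirsky's claim.} The LM rate can be improved by coding over product alphabets \cite{CN95} and by multi-user constructions (see \cite{Survey}). The counter-example of \cite{Counter} combines the two. The analysis in \cite{Sca26} refutes Balakirsky's permutation lemma and two of the steps behind it, and is the starting point of this paper.

{\bf Single-letter converses.} Valid single-letter upper bounds were obtained by Asadi Kangarshahi and Guill\'en i F\`abregas \cite{KG21} and by Somekh-Baruch \cite{SB22,Genie}. They compare the mismatched receiver with an auxiliary receiver that observes a memoryless channel. The strongest one that we know of in the literature is the genie-aided bound of \cite{Genie}. It exploits a symmetry between the transmitted and competing codewords, as we do.

{\bf Bounds for binary codes.} Let $R_2(\beta)$ be the largest asymptotic rate of binary codes with relative distance $\beta$. As $\eta\to0$, the Gilbert--Varshamov (GV) bound gives $R_2(\frac12-\eta)=\Omega(\eta^2)$, and the MRRW bound \cite{MRRW} gives $R_2(\frac12-\eta)=O(\eta^2\log\frac1\eta)$. Alrabiah and Guruswami \cite{AG26} recently rederived and improved the MRRW bounds using the pretty good measurement on classical--quantum channels. To our knowledge, the logarithmic gap remains open.

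{\bf Origins of the techniques.} Our use of the square root of a Gram matrix follows \cite{AG26}: Without its second factor, the law in \eqref{eq:pair} below is that of the pretty good measurement for a pure-state channel. No quantum formalism is needed here. Our selector is an instance of the Edwards--Sokal coupling \cite{ES88}. The sequential generation of the channel output is in the spirit of posterior matching \cite{SF11} and stochastic localization \cite{Eldan}. The sum identity is from \cite{CK78}, and passing to a Hamming ball goes back to the Elias--Bassalygo bound.

\section{Main Results and Consequences}

\subsection{Statement of the Converse Bounds}

In both theorems, $K$ is an absolute constant, and the right-hand sides are read as zero when the relevant LM rate is zero.

\begin{theorem}\label{thm:sym}
For every symmetric binary-input pair $(W,q)$ with $q>0$,
\begin{equation}
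\Cm\le K\,\Iu\log\frac2{\Iu}. \label{eq:main-log}
\end{equation}
If in addition $\alpha>0$, then
\begin{equation}
\Cm\le\frac{K\,\Iu}{\alpha}. \label{eq:main-alpha}
\end{equation}
\end{theorem}

\begin{theorem}\label{thm:gen}
For every binary-input pair $(W,q)$ with $q>0$,
\begin{equation}
\Cm\le K\sqrt{\Clm}\,\log\frac2{\Clm}. \label{eq:main-gen}
\end{equation}
\end{theorem}

Since $t\log(2/t)$ is increasing on $[0,\log2]$, Theorem \ref{thm:sym} also holds with $\Clm$ in place of $\Iu$. By \eqref{eq:alpha}, the factor $K/\alpha$ can be bounded in terms of $W$ alone. Thus, if the two output distributions overlap by a fixed amount, then random coding is optimal up to a fixed factor for every metric that makes the pair symmetric.

We have not optimized $K$, and the proofs give a value of order $10^7$. In particular, the theorems do not improve the known numerical bounds for the example of \cite{Counter}.

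\subsection{A Channel with Impulsive Noise}\label{sec:example}

Fix $\beta\in(0,\frac12]$ and $L>1$, let $\tau=\beta/(L+2)$, and consider the symmetric pair
\begin{equation}
Y=(-1)^xZ,\qquad \Pp[Z=1]=1-\tau,\qquad \Pp[Z=-L]=\tau,\qquad q(x,y)=e^{(-1)^xy/2}. \label{eq:impulse}
\end{equation}
This is nearest-neighbor decoding of antipodal signals subject to rare large impulses, and the margin is $Z$.

\begin{lemma}\label{lem:example}
The pair in \eqref{eq:impulse} has the following properties:
\begin{enumerate}[label=(\alph*)]
\item $\limsup_{L\to\infty}\Iu\le\log2-h(\beta)$, and $\Iu=O(1/L)$ when $\beta=\frac12$;
\item $\Cm\ge R_2(\beta)$;
\item the genie-aided bound of \cite[Theorem 1]{Genie} is at least $\log2-h(\beta/2)$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:example}.
\end{proof}

{\bf Comparison with existing converses.} For $\beta=\frac12$, Theorem \ref{thm:sym} gives $\Cm=O\big(\frac{\log L}{L}\big)$. The genie-aided bound exceeds $0.13$ nats for every $L$.

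{\bf The logarithmic factor.} For $\beta=\frac12-\eta$, we have $\log2-h(\beta)=\Theta(\eta^2)$. Letting $L\to\infty$ in \eqref{eq:main-log} therefore yields
\begin{equation}
R_2\big(\tfrac12-\eta\big)=O\big(\eta^2\log\tfrac1\eta\big),
\end{equation}
which is the order of the MRRW bound. By the same argument, a bound $\Cm\le K\Iu$ for all symmetric pairs would give $R_2(\frac12-\eta)=O(\eta^2)$, matching the GV bound. These deductions depend on the constant being independent of the metric.

\section{Constructing a Competing Codeword}\label{sec:core}

In this section we fix a code $\cC\subseteq\{0,1\}^n$ with $M\ge2$ codewords, a pair $\nu$ of finitely supported laws, and parameters
\begin{equation}
0<\lambda\le\tfrac1{64},\qquad\theta\in\{0,\sqrt\lambda\}.
\end{equation}
We construct a transmitted codeword $\bX$, a competitor $\bXbar$, a selector sequence $\bS$, and margins $\bZ$, in that order. The margins will favor the competitor, but given $\bX$ alone they will have exactly the channel law.

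Let $D_j=\1\{X_j\ne\overline X_j\}$. The analysis concerns three posterior probabilities of disagreement:
\begin{equation}
A_j=\E[D_j\mid\bX,Z_{<j}],\qquad B_j=\E[D_j\mid\bX,Z_{<j},S_{>j}],\qquad C_j=\E[D_j\mid\bX,S_{>j}]. \label{eq:ABC}
\end{equation}
Here $Z_{<j}=(Z_1,\dotsc,Z_{j-1})$ and $S_{>j}=(S_{j+1},\dotsc,S_n)$. We average over the coordinates of disagreement, writing
\begin{equation}
\Delta=\frac1n\sum_j\E[D_j],\qquad \E^*[\Phi]=\frac1{n\Delta}\sum_j\E[D_j\Phi_j]
\end{equation}
for any random variables $\Phi_1,\dotsc,\Phi_n$.

The intuition is as follows. If $A_j$ is close to one, then the disagreement at $j$ is already determined, and $Z_j$ cannot be biased in the competitor's favor without changing its law. We therefore need $A_j$ to be small on average, which we obtain from
\begin{equation}
\E^*[A]\ \overset{\text{Lemma \ref{lem:exchange}}}{\le}\ \E^*[C]\ \overset{\text{Lemma \ref{lem:selector}}}{\le}\ \frac12-\theta\Delta. \label{eq:overview}
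\end{equation}
Section \ref{sec:proofs} shows that when the LM rate is small, this estimate and a refinement of it let the competitor win.

\subsection{The Codeword Pair and the Selector}

{\bf Defining the pair.} Let $\chi_j(\bx)=(-1)^{x_j}$ and $\gamma=\frac{1-\theta^2}{1+\theta^2}$. Define the PSD matrix
\begin{equation}
G(\bx,\bxbar)=\prod_{j=1}^n\frac{1+\theta^2\chi_j(\bx)\chi_j(\bxbar)}{1+\theta^2}=\gamma^{\dH(\bx,\bxbar)},\qquad\bx,\bxbar\in\cC, \label{eq:G}
\end{equation}
and let $\Gamma=G^{1/2}$ be its PSD square root. Draw the pair of codewords according to
\begin{equation}
\Pp[\bX=\bx,\bXbar=\bxbar]\ \propto\ \Gamma(\bx,\bxbar)^2\,(1-\lambda)^{\dH(\bx,\bxbar)}. \label{eq:pair}
\end{equation}
Since $G$ is not diagonal, neither is $\Gamma$, and so $\Delta>0$. The marginal of $\bX$ need not be uniform, which is harmless under the maximal error criterion.

{\bf Defining the selector.} Given the pair, let $S_1,\dotsc,S_n$ be independent with
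\begin{equation}
S_j\sim\mathrm{Bernoulli}\big(\lambda(1-D_j)\big). \label{eq:S}
\end{equation}
Revealing $\bS$ restricts the competitor to the codewords that agree with $\bX$ on the selected coordinates. The law of $(\bX,\bXbar,\bS)$ is unchanged if the two codewords are swapped.

\begin{lemma}\label{lem:selector}
With $w_j=1-2C_j$, we have
\begin{equation}
\E^*[w]\ge2\theta\Delta\qquad\text{and}\qquad(1+\theta)\E^*[w]+\frac\theta2\E^*[w^2]\ge\frac\theta2. \label{eq:selector}
\end{equation}
\end{lemma}
\begin{proof}
Fix $j$, write $\chi=\chi_j$, and let $\Sigma$ be the diagonal matrix with entries $\chi(\bx)$. The entries of $G-\theta^2\Sigma G\Sigma$ are obtained from \eqref{eq:G} by replacing the $j$-th factor with the constant $1-\theta^2$, so this matrix is PSD. Taking square roots gives
\begin{equation}
\Gamma-\theta\Sigma\Gamma\Sigma\succeq0. \label{eq:root}
\end{equation}

Now condition on a value $s_{>j}$ of $S_{>j}$, and let $\Pi$ be the conditional law of the pair, viewed as a matrix. For $i>j$, the product of $(1-\lambda)^{D_i}$ and the probability of $s_i$ in \eqref{eq:S} equals $1-\lambda$ if $s_i=0$, and equals $\lambda(1-D_i)$ if $s_i=1$. Hence,
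\begin{equation}
\Pi(\bx,\bxbar)\propto\Gamma(\bx,\bxbar)^2\prod_{i\le j}\big(1-\lambda+\lambda\1\{x_i=\bar x_i\}\big)\prod_{i>j:\,s_i=1}\1\{x_i=\bar x_i\}.
\end{equation}
This is an entrywise product of PSD matrices, so $\Pi\succeq0$. Replacing one factor $\Gamma$ by the matrix in \eqref{eq:root} shows that also $\Pi\succeq\theta\Sigma\Pi\Sigma$.

Under this conditioning, let $\langle f,g\rangle=\E[f(\bX)g(\bX)]$ and $(Tf)(\bx)=\E[f(\bXbar)\mid\bX=\bx]$. The Markov operator $T$ is self-adjoint with spectrum in $[0,1]$. Let $\pi(\bx)=\E[D_j\mid\bX=\bx]$ and $g=\chi\pi$. Then $T\chi=\chi(1-2\pi)$, so $g=\frac12(\mathrm{Id}-T)\chi$, and
\begin{align}
\langle\pi,1-2\pi\rangle=\langle g,T\chi\rangle
&=\tfrac12\langle\chi,T(\mathrm{Id}-T)\chi\rangle\notag\\
&\ge\tfrac12\langle\chi,T(\mathrm{Id}-T)^2\chi\rangle=2\langle g,Tg\rangle\ge2\theta\langle\pi,T\pi\rangle.
\end{align}
The last step applies $\Pi\succeq\theta\Sigma\Pi\Sigma$ to the vector $g$. We also have $\langle\pi,T\pi\rangle\ge\langle\pi,1\rangle^2$, because $T$ is PSD and fixes the constants.

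Let $\overline C_j=\E[D_j\mid\bXbar,S_{>j}]$. Averaging over $S_{>j}$ gives
\begin{equation}
\E[D_jw_j]=\E[C_j(1-2C_j)]\ge2\theta\,\E[C_j\overline C_j]\ge2\theta\,(\E[D_j])^2. \label{eq:per-j}
\end{equation}
Summing over $j$ and using $\sum_j(\E[D_j])^2\ge n\Delta^2$ proves the first claim.

For the second claim, \eqref{eq:per-j} and $D_j\le1$ give $\E^*[w]\ge2\theta\E^*[C\overline C]$. With $\overline w_j=1-2\overline C_j$, we have
\[
4C_j\overline C_j=(1-w_j)(1-\overline w_j)\ge1-w_j-\overline w_j-\tfrac12\big(w_j^2+\overline w_j^2\big).
\]
By the symmetry of the pair, it follows that $\E^*[w]\ge\frac\theta2\big(1-2\E^*[w]-\E^*[w^2]\big)$, as required.
\end{proof}

\subsection{Exchanging the Selector for the Channel Output}

The following definition specifies how far the margins may be biased.

\begin{definition}\label{def:tilt}
For $x\in\{0,1\}$ and $a\in[0,1]$, a real function $u$ on the support of $\nu_x$ is \emph{admissible at $(x,a)$} if
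\begin{equation}
\E_{\nu_x}[u]=0,\qquad\E_{\nu_x}[u^2]\le\frac\lambda8,\qquad au\le1,\qquad(1-a)u\ge-1.
\end{equation}
Its \emph{cost} is $\E_{\nu_x}\big[Z\big(1+(1-a)u(Z)\big)\big]$. A \emph{tilt} is a choice of an admissible function $u_{x,a}$ for each $(x,a)$, and we denote the corresponding costs by $c_x(a)$.
\end{definition}

Given a tilt, generate $Z_1,\dotsc,Z_n$ sequentially according to
\begin{equation}
\Pp[Z_j=z\mid\bX,\bXbar,\bS,Z_{<j}]=\nu_{X_j}(z)\big(1+(D_j-A_j)\,u_{X_j,A_j}(z)\big). \label{eq:Z}
\end{equation}
The definition of $A_j$ in \eqref{eq:ABC} involves only variables that have already been generated, and admissibility makes \eqref{eq:Z} a probability distribution. Note that $\bZ$ and $\bS$ are conditionally independent given the pair.

Averaging \eqref{eq:Z} given $(\bX,Z_{<j})$ replaces $D_j$ by $A_j$ and leaves $\nu_{X_j}(z)$. Hence, given $\bX$, the margins are independent with laws $\nu_{X_j}$.

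\begin{lemma}\label{lem:exchange}
For every tilt, $\E^*[(A-C)^2]\le3\,\E^*[C-A]$.
\end{lemma}
\begin{proof}
The Csisz\'ar sum identity states that
\begin{equation}
\sum_jI(Z_j;S_{>j}\mid\bX,Z_{<j})=\sum_jI(S_j;Z_{<j}\mid\bX,S_{>j}). \label{eq:sum}
\end{equation}
Indeed, both sides equal $\sum_{i<j}I(Z_i;S_j\mid\bX,Z_{<i},S_{>j})$ by the chain rule.

Given $(\bX,Z_{<j},S_{>j})$, the law of $Z_j$ has density $1+(B_j-A_j)u_{X_j,A_j}$ with respect to $\nu_{X_j}$. Since the KL divergence is at most the $\chi^2$-divergence, the $j$-th term on the left of \eqref{eq:sum} is at most $\frac\lambda8\E[(B_j-A_j)^2]$. By \eqref{eq:S} and \eqref{eq:kl}, the $j$-th term on the right is
\[
\E\big[\kl\big(\lambda(1-B_j)\,\big\|\,\lambda(1-C_j)\big)\big]\ge\frac\lambda2\E[(B_j-C_j)^2].
\]
Writing $e_A=\sum_j\E[(B_j-A_j)^2]$ and $e_C=\sum_j\E[(B_j-C_j)^2]$, we conclude that $e_C\le e_A/4$.

Both $A_j$ and $C_j$ are conditional expectations of $B_j$, and therefore
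\[
n\Delta\,\E^*[C-A]=\sum_j\E[C_j^2-A_j^2]=e_A-e_C\ge\tfrac34e_A.
\]
On the other hand,
\[
n\Delta\,\E^*[(A-C)^2]\le\sum_j\E[(A_j-C_j)^2]\le(\sqrt{e_A}+\sqrt{e_C})^2\le\tfrac94e_A.
\]
Comparing the two displays completes the proof.
\end{proof}

We now collect the properties of the construction that are used later.

\begin{lemma}\label{lem:core}
Let $z_{\max}$ be the largest absolute value in the supports of $\nu_0$ and $\nu_1$. For every tilt,
\begin{align}
\E^*[A]&\le\tfrac12-\theta\Delta, \label{eq:first}\\
\E^*[(1-A)^2]&\ge\tfrac14+\tfrac\theta5, \label{eq:second}\\
\Delta\,\E^*[c_X(A)]&\ge-z_{\max}\,\Pe(\nu;\cC). \label{eq:cost}
\end{align}
\end{lemma}
\begin{proof}
Inequality \eqref{eq:first} follows from Lemmas \ref{lem:selector} and \ref{lem:exchange} as in \eqref{eq:overview}.

For \eqref{eq:second}, let $t_j=1-2A_j$. Lemma \ref{lem:exchange} reads $\E^*[(t-w)^2]\le6\E^*[t-w]$. Hence, $\E^*[t-w]\ge0$ and $\E^*[w^2]\le2\E^*[t^2]+12\E^*[t-w]$. Substituting into \eqref{eq:selector} and using $6\theta\le1+\theta$ gives
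\begin{align*}
\frac\theta2&\le(1+\theta)\E^*[w]+6\theta\E^*[t-w]+\theta\E^*[t^2]\\
&\le(1+\theta)\E^*[t]+\theta\E^*[t^2]\ \le\ \frac{1+\theta}2\E^*[2t+t^2].
\end{align*}
Since $2t_j+t_j^2=4(1-A_j)^2-1$ and $4(1+\theta)\le5$, this proves \eqref{eq:second}.

Finally, \eqref{eq:Z} gives $\E[D_jZ_j]=\E[D_jc_{X_j}(A_j)]$, so the left side of \eqref{eq:cost} is the mean of $\frac1n\sum_jD_jZ_j$. This variable is at least $-z_{\max}$. By \eqref{eq:error}, it is negative only if $(\bX,\bZ)$ produces a decoding error. Since $\bZ$ has the channel law given $\bX$, that event has probability at most $\Pe(\nu;\cC)$.
\end{proof}

\subsection{The Distance Between the Two Codewords}

To use \eqref{eq:cost}, we need $\Delta$ to stay bounded away from zero. This is where the size of the code enters.

\begin{lemma}\label{lem:distance}
Suppose that $\cC$ lies in a Hamming ball of radius $\rho n$, where $0<\rho\le1$, and that every ball of radius $rn$ contains at most $N$ codewords.
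\begin{enumerate}[label=(\alph*)]
\item If $\theta=0$, then $\Pp[\dH(\bX,\bXbar)\le rn]\le e^{2\lambda n}N/M$.
\item If $\theta=\sqrt\lambda$ and $M\ge Ne^{2nh(32\lambda\rho)}$, then $\Pp[\dH(\bX,\bXbar)\le rn]\le6e^{-12\lambda\rho n}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix \ref{app:distance}.
\end{proof}

\section{Proofs of the Converse Bounds}\label{sec:proofs}

\subsection{From the LM Test Channel to a Tilt}

We first remove the margins that are most favorable to the transmitted codeword, at a small cost in rate. For $0<\lambda\le\frac1{64}$, write
\begin{equation}
\nu_x=(1-\lambda)\nu'_x+\lambda\nu''_x, \label{eq:trim}
\end{equation}
where $\lambda\nu''_x$ is the top $\lambda$ mass of $\nu_x$, with an atom being split if necessary. Let $\E'_x$ denote expectation under $\nu'_x$, and let $m_x=\E'_x[Z]$. Section \ref{sec:core} will be applied to $\nu'=(\nu'_0,\nu'_1)$.

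\begin{lemma}\label{lem:trim}
Fix $0<\rho\le1$. Let $\{\cC_n\}$ be $\nu$-reliable, with $\cC_n$ contained in a ball of radius $\rho n$. Then there is a $\nu'$-reliable sequence of subcodes $\cC'_n\subseteq\cC_n$ such that, for large $n$,
\begin{equation}
|\cC'_n|\ge\tfrac12|\cC_n|\,e^{-n\min\{2\lambda,\,h(2\lambda\rho)\}}.
\end{equation}
If $|\cC'_n|$ grows exponentially, then $m_0+m_1>0$.
\end{lemma}
\begin{proof}
See Appendix \ref{app:trim}.
\end{proof}

In the next lemma, $F_x(z)$ is the probability that a competitor drawn from the minimizer in \eqref{eq:LM} differs from the transmitted symbol $x$ when the margin is $z$.

\begin{lemma}\label{lem:profile}
Let $P=(1-p,p)$ with $0<p<1$, and suppose that $\Ilm(P)\le\epsilon\le\lambda v(p)^2/200$. Set $p_0=p$ and $p_1=1-p$. Then there are non-increasing functions $F_x$ from the support of $\nu'_x$ to $[0,1]$ such that
\begin{equation}
F_x\ge p_x-\frac{v(p)}4,\qquad\E'_x[(F_x-p_x)^2]\le4\epsilon,\qquad\sum_{x\in\{0,1\}}\frac{\E'_x[F_xZ]}{\E'_x[F_x]}\le0. \label{eq:profile}
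\end{equation}
\end{lemma}
\begin{proof}
See Appendix \ref{app:profile}.
\end{proof}

The function $F_x$ is designed for a single disagreement probability, whereas we have no pointwise control over $A_j$. The following lemma extends it to all values of $a$.

\begin{lemma}\label{lem:tilt}
Let $0<p<1$, and let $F$ map the support of $\nu'_x$ to $[0,1]$, with $F\ge p-v(p)/4$ and $\E'_x[(F-p)^2]\le\lambda v(p)^2/50$. Define
\begin{equation}
\hat p=\E'_x[F],\qquad b=m_x-\frac{\E'_x[FZ]}{\hat p},\qquad\phi(a)=\frac{(1-a)[2\hat p-a]^+}{v(\hat p)}.
\end{equation}
Then for each $a\in[0,1]$, some function admissible at $(x,a)$ for $\nu'$ has cost $m_x-b\,\phi(a)$. Moreover,
\begin{equation}
\phi(a)\ge1+\frac{\hat p-a}{v(\hat p)}\qquad\text{and}\qquad\phi(a)\ge4(1-a)^2-4|1-2\hat p|. \label{eq:phi}
\end{equation}
\end{lemma}
\begin{proof}
We have $|\hat p-p|\le v(p)/8$. Hence, $v(\hat p)\ge\frac78v(p)$ and $\hat p-F\le\frac38v(p)\le\frac12v(\hat p)$. Take
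\[
u=\frac{[2\hat p-a]^+}{\hat p\,v(\hat p)}\,(F-\hat p).
\]
This function has mean zero, and its leading coefficient is at most $2/v(\hat p)$. It follows that $u\ge-1$ and $\E'_x[u^2]\le4\cdot\frac{64}{49}\cdot\frac\lambda{50}\le\frac\lambda8$. Since $F\le1$, we also have $au\le a[2\hat p-a]^+/\hat p^2\le1$. Thus, $u$ is admissible, and its cost follows from $(1-a)u=\phi(a)(F/\hat p-1)$.

The first bound in \eqref{eq:phi} follows from $(1-a)(2\hat p-a)=v(\hat p)+(\hat p-a)+(\hat p-a)^2$. The second follows from $v(\hat p)\le\frac14$ and $(1-a)(2\hat p-a)\ge(1-a)^2-|1-2\hat p|$.
\end{proof}

Since $4\epsilon\le\lambda v(p)^2/50$ in Lemma \ref{lem:profile}, each function $F_x$ satisfies the hypotheses of Lemma \ref{lem:tilt} with $p_x$ in place of $p$.

\subsection{Proof of Theorem \ref{thm:sym} (Symmetric Pairs)}

It suffices to prove both bounds with $\Iu$ replaced by an arbitrary $\epsilon>0$ satisfying $\Iu\le\epsilon\le\log2$. By symmetry, $\nu'_0=\nu'_1$, so we drop the subscripts on $\E'_x$ and $m_x$.

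Whenever $3200\epsilon\le\lambda\le\frac1{64}$, Lemma \ref{lem:profile} applies with $p=\frac12$. At least one term of the sum in \eqref{eq:profile} is non-positive, so there is a function $F$ with
\begin{equation}
\tfrac7{16}\le F\le1,\qquad\E'\big[(F-\tfrac12)^2\big]\le4\epsilon,\qquad\E'[FZ]\le0. \label{eq:F}
\end{equation}

{\bf The logarithmic bound.} Let $\lambda=3200\epsilon$. If $\lambda>\frac1{64}$, then \eqref{eq:main-log} follows from $\Cm\le\log2$. Otherwise, set $\theta=\sqrt\lambda$ and $\delta=32\lambda$. We show that
\begin{equation}
\Cm\le2\lambda+3h(\delta), \label{eq:explicit}
\end{equation}
which implies \eqref{eq:main-log}.

Suppose that a reliable sequence has a larger rate. Lemma \ref{lem:trim} with $\rho=1$ gives $\nu'$-reliable codes with at least $e^{3nh(\delta)}$ codewords for large $n$, and shows that $m>0$. We apply Section \ref{sec:core} to these codes. Lemma \ref{lem:distance}(b) with $r=\delta$ and $N=e^{nh(\delta)}$ gives $\Delta\ge\delta/2$ for large $n$.

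For both inputs, use the tilt that Lemma \ref{lem:tilt} provides for the function in \eqref{eq:F}. Since $\E'[FZ]\le0$, we have $b\ge m$, and so $c_x(a)\le m(1-\phi(a))$. Moreover, $|1-2\hat p|\le4\sqrt\epsilon\le\theta/10$. Combining \eqref{eq:second} with the second bound in \eqref{eq:phi} gives
\[
\E^*[\phi(A)]\ge1+\frac{4\theta}5-\frac{4\theta}{10}=1+\frac{2\theta}5.
\]
Hence, $\Delta\E^*[c_X(A)]\le-m\theta\delta/5$ for all large $n$. This contradicts \eqref{eq:cost}, whose right side tends to zero, and proves \eqref{eq:explicit}.

{\bf The bound for noisy channels.} If $\alpha<12\sqrt\epsilon$, then $\log(2/\epsilon)\le2/\sqrt\epsilon\le24/\alpha$, and \eqref{eq:main-alpha} follows from the bound just proved. Assume therefore that $\alpha\ge12\sqrt\epsilon$, and let $\lambda=160000\,\epsilon/\alpha$. As before, we may assume that $\lambda\le\frac1{64}$. We show that $\Cm\le4\lambda$, this time using $\theta=0$.

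Suppose that a reliable sequence has rate $R>4\lambda$, and choose $r\in(0,\frac12)$ with $h(r)<R-4\lambda$. Lemmas \ref{lem:trim} and \ref{lem:distance}(a) give $\nu'$-reliable codes with $\Delta\ge r/2$ for large $n$, and again $m>0$.

Let $\alpha'\ge\alpha$ be the probability of $Z\le0$ under $\nu'_0$. We modify the function in \eqref{eq:F} to
\[
\widetilde F=F+\frac{12\sqrt\epsilon}{\alpha'}(1-F)\1\{Z\le0\}.
\]
Then $F\le\widetilde F\le1$ and $\E'[\widetilde FZ]\le0$. The triangle inequality in $L^2$ gives
\[
\E'\big[(\widetilde F-\tfrac12)^2\big]\le\big(2\sqrt\epsilon+12\sqrt{\epsilon/\alpha'}\big)^2\le\frac{196\epsilon}\alpha\le\frac\lambda{800},
\]
so Lemma \ref{lem:tilt} applies to $\widetilde F$ with $p=\frac12$, and $b\ge m$. We also have $\E'[(1-F)\1\{Z\le0\}]\ge\frac{\alpha'}2-2\sqrt\epsilon\ge\frac{\alpha'}3$, which implies
\[
\hat p=\E'[\widetilde F]\ge\tfrac12-2\sqrt\epsilon+4\sqrt\epsilon=\tfrac12+2\sqrt\epsilon.
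\]
With the resulting tilt, \eqref{eq:first} and the first bound in \eqref{eq:phi} give $\E^*[\phi(A)]\ge1+8\sqrt\epsilon$. Hence, $\Delta\E^*[c_X(A)]\le-4rm\sqrt\epsilon$ for large $n$, which again contradicts \eqref{eq:cost}. \qed

\subsection{Proof of Theorem \ref{thm:gen} (General Pairs)}

Without symmetry, the appropriate input distribution in Lemma \ref{lem:profile} depends on the code. We treat one distance scale at a time, and choose this distribution after carrying out the construction.

Fix $\epsilon>0$ with $\Clm\le\epsilon\le\log2$, and let $\rho_*=2^{11}\sqrt\epsilon$. We may assume that $\rho_*\le\frac12$, since otherwise $\Cm\le\log2$ suffices. Given a reliable sequence, let $N_n(\rho)$ be the largest number of codewords in a ball of radius $\rho n$. We claim that for each fixed $\rho\in[\rho_*,1]$ and all large $n$,
\begin{equation}
N_n(\rho)\le2e^{3nh(\delta)}N_n(\rho/2),\qquad\text{where }\delta=\frac{\rho_*^2}{2\rho}. \label{eq:scale}
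\end{equation}

{\bf Setting up the construction.} Let $\lambda=2^{16}\epsilon/\rho^2\le\frac1{64}$ and $\theta=\sqrt\lambda$, so that $\delta=32\lambda\rho$. Suppose that \eqref{eq:scale} fails for infinitely many $n$. For these $n$, apply Lemma \ref{lem:trim} to the codewords in a ball attaining $N_n(\rho)$. This gives $\nu'$-reliable codes of size at least $e^{2nh(\delta)}N_n(\rho/2)$, and shows that $m_0+m_1>0$. Lemma \ref{lem:distance}(b) with $r=\rho/2$ then gives $\Delta\ge\rho/4$ for large $n$.

For each $(x,a)$, choose an admissible function of minimum cost. A minimizer exists because the admissible functions form a non-empty compact set. We run the construction of Section \ref{sec:core} with this tilt.

{\bf Choosing the input distribution.} By the symmetry of \eqref{eq:pair}, we have $\E[D_j\1\{X_j=x\}]=\frac12\E[D_j]$. Thus, each input has weight $\frac12$ under $\E^*$, and $\frac1n\sum_j\E[A_j\1\{X_j=x\}]=\Delta/2$. By the Cauchy--Schwarz inequality,
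\[
a_x:=\E^*[A\mid X=x]=\frac2{n\Delta}\sum_j\E\big[A_j^2\1\{X_j=x\}\big]\ge\frac\Delta2\ge\frac\rho8.
\]
Moreover, \eqref{eq:first} gives $a_0+a_1\le1-2\theta\Delta$, where $\theta\Delta\ge64\sqrt\epsilon$. Set $p=p_0=\frac12(1+a_0-a_1)$ and $p_1=1-p$. Then
\begin{equation}
p_x\ge a_x+64\sqrt\epsilon,\qquad x\in\{0,1\}. \label{eq:px}
\end{equation}
In particular, $v(p)\ge\rho/16$, so $\epsilon\le\lambda v(p)^2/200$ and Lemma \ref{lem:profile} applies.

{\bf Bounding the cost.} Let $\hat p_x$, $b_x$, and $\phi_x$ be the quantities that Lemma \ref{lem:tilt} associates with $F_x$. Since $F_x$ is non-increasing, its covariance with $Z$ is non-positive, and so $b_x\ge0$. By \eqref{eq:profile}, we have $b_0+b_1\ge m_0+m_1$ and $\hat p_x\ge p_x-2\sqrt\epsilon$. Together with \eqref{eq:px} and \eqref{eq:phi}, the latter gives $\E^*[\phi_x(A)\mid X=x]\ge1+4\sqrt\epsilon$.

Our tilt has minimum cost, so $c_x(a)\le m_x-b_x\phi_x(a)$ for all $(x,a)$. Therefore,
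\[
2\E^*[c_X(A)]\le\sum_x\big(m_x-b_x(1+4\sqrt\epsilon)\big)\le-4\sqrt\epsilon\,(m_0+m_1).
\]
The right side is negative and does not depend on $n$. Since $\Delta\ge\rho/4$, this contradicts \eqref{eq:cost} and proves \eqref{eq:scale}.

{\bf Completion of the argument.} Apply \eqref{eq:scale} with $\rho=1,\frac12,\dotsc,2^{-k}$, where $2^{-k}\ge\rho_*>2^{-k-1}$. Taken in reverse order, the values of $\delta$ are at most $\rho_*/2,\rho_*/4,\dotsc$. We also have $N_n(1)=|\cC_n|$ and $N_n(2^{-k-1})\le e^{nh(\rho_*)}$. Using $h(t)\le t\log(e/t)$, we obtain
\[
\Cm\le3\sum_{i\ge0}h(2^{-i}\rho_*)\le6\rho_*\log\frac{2e}{\rho_*},
\]
which implies \eqref{eq:main-gen}. \qed

\section{Conclusion}

Although Balakirsky's converse is false, the LM rate bounds the mismatch capacity of binary-input channels from above in an approximate sense, uniformly over positive metrics and finite output alphabets. We have shown that:
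\begin{enumerate}[label=(\roman*)]
\item For symmetric pairs, the LM rate is tight up to a logarithmic factor, and up to a constant factor if the uncoded error probability is bounded away from zero.
\item For arbitrary pairs, the mismatch capacity is at most the square root of the LM rate, up to a logarithmic factor.
\item Removing the logarithm in (i) for all symmetric pairs would close the gap between the GV and MRRW bounds at low rates, up to a constant factor.
\end{enumerate}
We do not know whether the square root in (ii) is necessary. It enters our proof because a code in a ball of radius $\rho n$ requires a selector rate of order $\epsilon/\rho^2$. A rate of order $\epsilon/\rho$ would give a nearly linear bound for all binary-input pairs.

\appendix

\section{Proof of Lemma \ref{lem:example} (Impulsive Noise)}\label{app:example}

{\bf Part (a).} Let $\beta_L=L\tau/(1-\tau)$. Under $W$, the output determines the input. Define a competing symbol that differs from this input with probability one if $|Y|=L$, and with probability $\beta_L$ if $|Y|=1$. For a uniform input, the competing symbol is uniform, and the expected difference of log-metrics is $(1-\tau)\beta_L-\tau L=0$. Its joint law with $Y$ is thus feasible in \eqref{eq:LM}, which gives
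\[
\Iu\le\log2-(1-\tau)h(\beta_L).
\]
Both claims follow, since $\tau=O(1/L)$ and $\beta_L=\beta+O(1/L)$.

{\bf Part (b).} Suppose that the code has minimum distance at least $\beta n$ and that $k$ impulses occur. Then the sum in \eqref{eq:error} is at least $\beta n-(L+1)k$ for every competitor. Since $(L+1)\tau<\beta$, this is positive with probability tending to one.

{\bf Part (c).} The bound in \cite[Eqs.~(12)--(13)]{Genie} is $\max_P\min I(X;\widehat Y)$. The minimum is over channels from $X$ to $(Y,\widehat Y)$ with $Y$-marginal $W$ that satisfy the following condition. For every $U$ generated from $(X,\widehat Y)$, a fresh sample $\widetilde X$ from the law of $X$ given $(U,\widehat Y)$ has $\E[\log q(\widetilde X,Y)]\ge\E[\log q(X,Y)]$.

Take $P$ uniform, and fix a value $\hat y$ that is possible under both inputs. Let $U$ be constant when $\widehat Y=\hat y$, and let $U=X$ otherwise. The condition becomes $\sum_x\E[Z\mid x,\hat y]\le0$, or equivalently,
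\[
2\le(L+1)\sum_x\Pp[Z=-L\mid x,\hat y].
\]
Multiplying by $\min_x\Pp[\hat y\mid x]$ and summing over $\hat y$ gives $\sum_{\hat y}\min_x\Pp[\hat y\mid x]\le(L+1)\tau<\beta$. Hence, $X$ can be estimated from $\widehat Y$ with error probability below $\beta/2$, and Fano's inequality gives $I(X;\widehat Y)\ge\log2-h(\beta/2)$.

\section{Omitted Proofs from Sections \ref{sec:core} and \ref{sec:proofs}}

\subsection{Proof of Lemma \ref{lem:distance} (Distance Between the Codewords)}\label{app:distance}

We use $1-\lambda\ge e^{-2\lambda}$ in both parts. If $\theta=0$, then all entries of $\Gamma$ are equal. At most $MN$ of the $M^2$ pairs are within distance $rn$, which proves (a).

For (b), let $\delta=32\lambda\rho\le\frac12$. Since $G$ depends only on distances, we may assume that the ball is centered at zero. We identify codewords with subsets of $\{1,\dotsc,n\}$ of size at most $\rho n$. Expanding $\gamma^{-2|\bx\cap\bxbar|}$ by the binomial theorem gives
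\[
G(\bx,\bxbar)=\sum_J\psi_J(\bx)\psi_J(\bxbar),\qquad\psi_J(\bx)=\gamma^{|\bx|-|J|}(1-\gamma^2)^{|J|/2}\,\1\{J\subseteq\bx\}.
\]
The terms with $|J|\le\delta n$ form a matrix $G_0$ with $0\preceq G_0\preceq G$ and rank at most $N_0=e^{nh(\delta)}$.

The diagonal entry of $G-G_0$ at $\bx$ is the probability that a $\mathrm{Binomial}(|\bx|,1-\gamma^2)$ variable exceeds $\delta n$. Since $1-\gamma^2\le4\lambda$, the mean of this variable is at most $\delta n/8$. By the Chernoff bound, the entry is at most $(e/8)^{\delta n}\le e^{-\delta n}$. The largest $\mathrm{rank}(G_0)$ eigenvalues of $G$ sum to at least $\mathrm{tr}(G_0)$, so the remaining ones sum to at most $Me^{-\delta n}$.

For $\mu>0$, write $\Gamma=\Gamma_1+\Gamma_2$, where $\Gamma_1$ is the part of $\Gamma$ on the eigenspaces of $G$ with eigenvalue at least $\mu$. Then $0\preceq\Gamma_1\preceq G/\sqrt\mu$. As $G$ has unit diagonal, every entry of $\Gamma_1$ has square at most $1/\mu$. The squared entries of $\Gamma_2$ sum to the total of the eigenvalues of $G$ below $\mu$, which is at most $N_0\mu+Me^{-\delta n}$. Choosing $\mu=\sqrt{MN/N_0}$, we obtain
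\[
\sum_{\dH(\bx,\bxbar)\le rn}\Gamma(\bx,\bxbar)^2\le\frac{2MN}\mu+2N_0\mu+2Me^{-\delta n}=M\Big(4\sqrt{NN_0/M}+2e^{-\delta n}\Big)\le6Me^{-\delta n/2}.
\]
The last step uses $M\ge NN_0^2$ and $h(\delta)\ge\delta$.

Finally, the squared entries of $\Gamma$ sum to $\mathrm{tr}(G)=M$, and all distances are at most $2\rho n$. The normalizing constant in \eqref{eq:pair} is therefore at least $Me^{-4\lambda\rho n}$. Dividing by it proves (b).

\subsection{Proof of Lemma \ref{lem:trim} (Removing the Largest Margins)}\label{app:trim}

By \eqref{eq:trim}, the margins can be generated in two stages. First draw a set $J$ that contains each coordinate independently with probability $\lambda$. Then draw $Z_j$ from $\nu''_{x_j}$ if $j\in J$, and from $\nu'_{x_j}$ otherwise.

Call a codeword \emph{good} for $J$ if $|J|\le2\lambda n$, the codeword differs from the center of the ball in at most $2\lambda\rho n$ coordinates of $J$, and its error probability given $J$ is at most $\sqrt{\Pe(\nu;\cC_n)}$. By the Chebyshev and Markov inequalities, each codeword is good with probability $1-o(1)$, uniformly over the code. For large $n$, we can therefore fix a set $J$ for which at least half of the codewords are good.

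The good codewords have at most $\min\{2^{2\lambda n},e^{nh(2\lambda\rho)}\}$ distinct restrictions to $J$. Let $\cC'_n$ consist of those with the most common restriction. Within $\cC'_n$, the sums in \eqref{eq:error} involve no coordinate of $J$, and so $\Pe(\nu';\cC'_n)\le\sqrt{\Pe(\nu;\cC_n)}\to0$.

If $|\cC'_n|>n+1$, then two of its codewords have the same Hamming weight. For this pair, the sum in \eqref{eq:error} is a sum of $k\ge1$ independent variables with law $\nu'_0*\nu'_1$, whose mean is $m_0+m_1$. Suppose that this mean is non-positive. Then the sum is non-positive with positive probability for every $k$. The limit inferior of this probability as $k\to\infty$ is at least $\frac12$, by the central limit theorem (or trivially if the variance is zero). The error probability is thus bounded away from zero, contradicting reliability.

\subsection{Proof of Lemma \ref{lem:profile} (The LM Test Channel)}\label{app:profile}

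Let $Q=PW$ and $\ell(y)=\log\frac{q(1,y)}{q(0,y)}$, and discard all outputs with $Q(y)=0$. Describe a channel $V$ in \eqref{eq:LM} by the posterior probability $f(y)$ of the input $1$. Then $\Ilm(P)$ is the minimum of $\E_Q[\kl(f\|p)]$ over $f:\cY\to[0,1]$ satisfying
\begin{equation}
\E_Q[f]=p,\qquad\E_Q[f\ell]\ge p\,\E_{W_1}[\ell]. \label{eq:f}
\end{equation}
The minimizer is a non-decreasing function of $\ell$. Indeed, if $\ell(y)\le\ell(y')$ and $f(y)>f(y')$, then replacing both values by their $Q$-weighted average preserves \eqref{eq:f} and strictly reduces the objective.

The margin equals $-\ell(Y)$ under input $0$ and $\ell(Y)$ under input $1$. Hence, $F_0=f$ and $F_1=1-f$ are non-increasing functions of the respective margins. Since $P(x)=1-p_x$, the constraints and the objective give
\begin{gather}
(1-p_0)\E_{\nu_0}[F_0]=(1-p_1)\E_{\nu_1}[F_1],\qquad\sum_x(1-p_x)\E_{\nu_x}[F_xZ]\le0, \label{eq:flip}\\
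(1-p_x)\E_{\nu_x}[\kl(F_x\|p_x)]\le\epsilon,\qquad x\in\{0,1\}. \label{eq:budget}
\end{gather}

Write $v=v(p)=v(p_x)$. If $a\ge p_x-v/4$, then $1-a\le\frac54(1-p_x)$, and \eqref{eq:kl} gives
\begin{equation}
(1-p_x)\,\kl(a\|p_x)\ge\tfrac25(a-p_x)^2. \label{eq:quad}
\end{equation}
By monotonicity, the left side is at least $v^2/40$ when $a<p_x-v/4$. Thus, \eqref{eq:budget} shows that the event $F_x<p_x-v/4$ has $\nu_x$-probability at most $40\epsilon/v^2<\lambda$. This event is an upper tail of the margin, so it has probability zero under $\nu'_x$. This is the first claim in \eqref{eq:profile}.

Consequently, \eqref{eq:quad} applies to $a=F_x$ throughout the support of $\nu'_x$. Together with \eqref{eq:budget}, it gives $\E'_x[(F_x-p_x)^2]\le\frac{5\epsilon}{2(1-\lambda)}\le4\epsilon$, which is the second claim.

Finally, the two sides of the equality in \eqref{eq:flip} are positive by the first claim. Dividing the inequality in \eqref{eq:flip} by their common value gives
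\[
\sum_x\frac{\E_{\nu_x}[F_xZ]}{\E_{\nu_x}[F_x]}\le0.
\]
Each term is a weighted average of the margin. Passing from $\nu_x$ to $\nu'_x$ removes only its largest values, and so cannot increase this average. This proves the third claim.

\section*{AI Declaration}

This paper, including its proofs, was produced by an AI system. None of the proofs relies on computer calculation.

\end{document}
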